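# Approximation of classifiers with dependent labels by deep perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Errors in approximation of random classifiers by deep networks are known to concentrate when the labels are independent. We remove this assumption and determine the resulting rates. For any network with piecewise polynomial activations, any $m$ points in $\mathbb R^d$, $d\ge2$, and any labels whose covariance matrix has bounded norm, the normalized error concentrates in an interval of length $O(m^{-1/(d+1)})$. The exponent is optimal and depends neither on the depth nor on the number of parameters. For pairwise independent labels on regular grids and ReLU networks of width $k$ and fixed depth $L$, the largest probability of a deviation $\lambda$ has the exact order $\min\{1,k^{d(L-1)}/(m\lambda^{d+1})\}$. For piecewise linear activations, we also find the optimal exponents under higher moment conditions.

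**Keywords:** Deep networks; Random classifiers; Dependent labels; Dual growth functions; Chaining

## 1. Introduction

A binary classifier on a finite data set is a vertex of a high-dimensional cube, and a type of application can be modeled by a probability on this cube. When approximation errors concentrate, one number describes how well an architecture suits almost all tasks of that type.

Kůrková and Sanguineti (2023, Theorem 4.1) proved such concentration for networks with piecewise polynomial activations, $W$ parameters, and effective depth $\bar L$. For product probabilities on classifiers of $m$ points, they bounded the probability of a deviation $\lambda$ by a polynomial in $m$ of degree $\bar LW$ times $e^{-m\lambda^2/2}$. They singled out dependent labels as common in applications and much harder to analyze. Their earlier study (2021) treats some dependence by bounded differences. Their later one (2025) again assumes a product probability and leaves correlated data to future work.

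Uniform convergence is known under Dobrushin-type conditions on conditional distributions (Dagan et al., 2019; arXiv:2612.24970). Pairwise independence does not imply such conditions. When only moments are controlled, the usual tool is a union bound over the approximating set, as in Goodrich and Ramos (1997). With second moments, it yields rates $m^{-\gamma}$ where $1/\gamma$ is at least of the order of $W$.

In this paper, we prove a concentration theorem for the same networks and *arbitrary* probabilities, with an exponent governed by the input dimension. To this end we discretize the domain instead of the set of input–output functions, using a metric generated by the network that deviates most on the random task. Such dual metrics come from range searching and discrepancy theory (Chazelle & Welzl, 1989; Matoušek et al., 1993). We then construct probabilities that attain the bounds. The results can be viewed as multidimensional counterparts of the Rademacher–Menshov inequality.

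Section 2 fixes notation. Section 3 introduces measures of dependence and a bound for general approximating sets. Section 4 states the results for deep networks, Section 5 contains the proofs, and Section 6 discusses their scope.

## 2. Preliminaries

### 2.1. Approximation errors on finite domains

Throughout, $X\subset\mathbb R^d$ has $m$ points, $d\ge2$, and $0<\lambda\le2$. Let $\mathcal S(X)$ be the set of functions $X\to\{-1,1\}$. We write $\langle u,v\rangle=\sum_{x\in X}u(x)v(x)$ and $u(S)=\sum_{x\in S}u(x)$. For $f\in\mathcal S(X)$ and $\mathcal H\subset\mathcal S(X)$, the *normalized error* is

$$\operatorname{err}(f,\mathcal H):=\frac1m\min_{h\in\mathcal H}\|f-h\|_1=\frac1{2m}\min_{h\in\mathcal H}\|f-h\|_2^2=1-\frac1m\max_{h\in\mathcal H}\langle f,h\rangle .$$

Thus our statements cover both $l_1$-errors and squared $l_2$-errors. The exponential bound quoted above is to be read in this normalization, since its proof takes deviations of size $m\lambda$.

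### 2.2. Deep networks with piecewise polynomial activations

We consider a fixed feedforward architecture with $d$ inputs and $L$ layers. Connections may skip layers. The hidden layer $l<L$ has $k_l$ perceptrons. Each has a fixed activation function which is a polynomial of degree at most $\delta$ on each of $p+1\ge2$ intervals partitioning $\mathbb R$. Continuity is not required. The last layer is a single signum perceptron.

Let $\mathcal M\subset\mathcal S(X)$ be the set of input–output functions obtained by varying the weights and biases. Put $n_l=pk_l$ for $l<L$, $n_L=1$, and

$$D_l:=\max(1,\delta)^{l-1},\qquad B:=2eD_L^2\prod_{l=1}^L 8eD_ln_l. \tag{1}$$

A *standard network of width $k$* has $L-1\ge1$ hidden layers of $k$ units, with consecutive layers fully connected. All its hidden units have the same activation: the ReLU $\rho(t)=\max(0,t)$, the ramp sigmoid $\min(1,\rho(t))$, or a rectified power $\rho(t)^\delta$ with $\delta\le k$.

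## 3. Probabilistic bounds without independence

### 3.1. Model of relevance with dependent labels

Let $f\in\mathcal S(X)$ be chosen according to any probability $\mathrm P$, and put $\xi=f-Ef$. For $r\ge2$, define

$$K_r:=\sup_{\|u\|_2=1}\big(E|\langle\xi,u\rangle|^r\big)^{1/r},\qquad \kappa:=K_2^2 .$$

So $\kappa$ is the largest eigenvalue of the covariance matrix of the labels. Pairwise independent labels have $\kappa\le1$. For even $r$, labels that are $r$-wise independent have $K_r\le\sqrt r$. Indeed, their $r$th moments equal those of independent labels, to which Hoeffding's inequality applies.

We study deviations of the error from

$$\mu_{\mathcal H}:=\frac1m\min_{h\in\mathcal H}E\|f-h\|_1 .$$

They satisfy

$$|\operatorname{err}(f,\mathcal H)-\mu_{\mathcal H}|\le\Delta_{\mathcal H}:=\frac1m\max_{h\in\mathcal H}|\langle\xi,h\rangle|. \tag{2}$$

For comparison, we record what known tools give. A set of VC-dimension $V\ge1$ has a $\lambda/8$-net of size at most $2(32e/\lambda)^V$ in the normalized Hamming distance (Haussler, 1995). Markov's inequality therefore yields

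$$\mathrm P[\Delta_{\mathcal H}>\lambda]\le2\Big(\frac{32e}{\lambda}\Big)^V\Big(\frac{2K_r}{\lambda\sqrt m}\Big)^r. \tag{3}$$

For product probabilities, optimizing $r$ gives exponential decay in $m\lambda^2$. For $r=2$, however, (3) gives only the rate $m^{-1/(V+2)}$, and $V$ can be of order $WL\log W$ for ReLU networks (Bartlett et al., 2019). The counting argument of Goldberg and Jerrum (1995) lowers $V$ to $W$ in this exponent, at the price of a larger constant.

### 3.2. Concentration for general approximating sets

A probability $\nu$ on $\mathcal H$ defines the pseudometric $\operatorname{dist}_\nu(x,y)=\nu\{h:h(x)\ne h(y)\}$ on $X$. We say that $\mathcal H$ has *dual covering constant* $A$ if, for every $\nu$ and every $\varepsilon\in(0,1]$, the set $X$ is covered by at most $(A/\varepsilon)^d$ closed $\operatorname{dist}_\nu$-balls of radius $\varepsilon$.

**Theorem 3.1.** *Let $\mathcal H\subset\mathcal S(X)$ have dual covering constant $A$. Then for every probability $\mathrm P$ on $\mathcal S(X)$ and every $r\ge2$,*

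$$\mathrm P[\Delta_{\mathcal H}>\lambda]\le\frac{16}{\lambda}\left(\frac{r^2K_r^2}{m}\Big(\frac{16A}{\lambda}\Big)^d\right)^{r/2}.$$

The proof is given in Section 5.1. Neither the size nor the VC-dimension of $\mathcal H$ appears in the bound.

## 4. Approximation by deep perceptron networks

### 4.1. Probabilistic bounds and their optimality

Our main theorem applies to all networks from Section 2.2.

**Theorem 4.1.** *Let $\mathrm P$ be any probability on $\mathcal S(X)$ and let $B$ be given by (1).*

*(i) The set $\mathcal M$ has dual covering constant $12B\log_2B$. Hence Theorem 3.1 applies for every $r\ge2$, and in particular*

$$\mathrm P\big[\,|\operatorname{err}(f,\mathcal M)-\mu_{\mathcal M}|>\lambda\big]\le\frac{64\,\kappa\,(192\,B\log_2B)^d}{m\lambda^{d+1}} .$$

*(ii) If $X$ is the grid $G_n=\{0,\frac1n,\dots,\frac{n-1}n\}^d$ with $n$ a power of two, this probability is at most $C\kappa B^d/(m\lambda^{d+1})$, where $C$ depends only on $d$.*

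For piecewise linear activations, higher moments give more.

**Theorem 4.2.** *Let $\delta\le1$, $r\ge2$, and $r\ne2d$. There is $C$, depending only on $d$ and $r$, such that for every $X$ and every $\mathrm P$,*

$$\mathrm P\big[\,|\operatorname{err}(f,\mathcal M)-\mu_{\mathcal M}|>\lambda\big]\le\frac{B^C K_r^r}{m^{r/2}\,\lambda^{\max(r,\;d+r/2)}} .$$

*For $r=2d$, the bound holds with an additional factor $\ln^r(4/\lambda)$.*

The next theorem shows that the powers of $m$ and $\lambda$ in both displayed bounds are optimal.

**Theorem 4.3.** *(i) Let $\mathcal M$ be computed by a standard network of width $k$ on $X=G_n$. There is $c=c(d,L,\delta)>0$ such that, whenever $m^{-1/2}\le\lambda\le c$, some probability with unbiased, pairwise independent labels satisfies*

$$\mathrm P\big[\operatorname{err}(f,\mathcal M)<\mu_{\mathcal M}-\lambda\big]\ge c\min\Big\{1,\frac{k^{d(L-1)}}{m\lambda^{d+1}}\Big\}.$$

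*(ii) Let $r\ge2$, and let the architecture compute all linearly separable dichotomies of finite subsets of $[0,1]^d$. There is $c=c(d,r)>0$ such that, whenever $m^{-1/2}\le\lambda\le c$, some $m$-point set $X\subset[0,1]^d$ and some probability with $K_r\le\sqrt r$ satisfy*

$$\mathrm P\big[\operatorname{err}(f,\mathcal M)<\mu_{\mathcal M}-\lambda\big]\ge c\min\Big\{1,\frac1{m^{r/2}\,\lambda^{\max(r,\;d+r/2)}}\Big\}.$$

### 4.2. Consequences for common activation functions

For standard networks, $B$ is a constant multiple of $k^{L-1}$. So Theorems 4.1 and 4.3(i) match in the width as well.

**Corollary 4.4.** *Fix $d$, $L$, and the activation of a standard network of width $k$. Let $X=G_n$ with $n$ a power of two, and let $m^{-1/2}\le\lambda\le c$. Then, up to factors independent of $k$, $m$, and $\lambda$,*

$$\sup_{\mathrm P}\ \mathrm P\big[\,|\operatorname{err}(f,\mathcal M)-\mu_{\mathcal M}|>\lambda\big]\asymp\min\Big\{1,\frac{k^{d(L-1)}}{m\lambda^{d+1}}\Big\},$$

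*where the supremum is over probabilities with pairwise independent labels. On arbitrary domains, the upper bound holds with an additional factor $\ln^d(2k)$.*

Table 1 lists the exponents $\gamma$ for which deviations are $O(m^{-\gamma})$ in probability when $K_r$ is bounded.

**Table 1.** Networks with $L-1$ hidden layers of width $k$. All exponents are optimal except possibly the one marked by an asterisk.

| Activation | $B/(2e(8e)^L)$ | $\gamma$ for $r=2$ | $\gamma$ for $r>2$, $r\neq2d$ |
|---|---|---|---|
| Heaviside, ReLU | $k^{L-1}$ | $\frac1{d+1}$ | $\min\{\frac12,\frac r{r+2d}\}$ |
| Ramp sigmoid | $(2k)^{L-1}$ | $\frac1{d+1}$ | $\min\{\frac12,\frac r{r+2d}\}$ |
| Rectified power | $k^{L-1}\delta^{(L-1)(L+4)/2}$ | $\frac1{d+1}$ | $\frac r{dr+2}$ (*) |

### 4.3. Consequences for network architectures

Under independence, errors concentrate once $m$ exceeds the VC-dimension by a large factor. Under pairwise independence, the critical size is $k^{d(L-1)}$ instead. For fixed $d$ and $L$, this is the order of the number of linear regions that ReLU networks can produce (Montúfar et al., 2014). Thus each added layer multiplies the critical size by a factor of order $k^d$, while it leaves the exponent of the rate unchanged.

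The slow rate is not caused by centering at $\mu_{\mathcal M}$. Mix the probability from Theorem 4.3(i) in equal parts with the uniform one. The labels remain pairwise independent. With probabilities bounded away from zero, the error then falls into each of two ranges at distance of order $m^{-1/(d+1)}$.

## 5. Methods and proofs

### 5.1. Chaining in the domain and proof of Theorem 3.1

Assume that $\alpha:=\mathrm P[\Delta_{\mathcal H}>\lambda]>0$, and let $E'$ denote expectation conditional on this event. For each $f$ in the event, choose $h_f\in\mathcal H$ and $g=\pm h_f$ with $\langle\xi,g\rangle>\lambda m$. Let $\nu$ be the conditional distribution of $h_f$.

Choose $J$ with $8/\lambda\le2^J<16/\lambda$. For $0\le j\le J$, let $Z_j\subset X$ be a $2^{-j}$-net for $\operatorname{dist}_\nu$ with at most $(A2^j)^d$ points, where $Z_0$ is a single point. Let $z_J(x)$ be a nearest point to $x$ in $Z_J$, and let $z_{j-1}(x)$ be a nearest point to $z_j(x)$ in $Z_{j-1}$. Ties are broken by a fixed order, so $z_j(x)$ determines $z_{j-1}(x)$. Write

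$$g=\sum_{j=0}^Jg_j+(g-g\circ z_J),\qquad g_0=g\circ z_0,\quad g_j=g\circ z_j-g\circ z_{j-1}.$$

Since $|\xi|\le2$, we have $E'|\langle\xi,g-g\circ z_J\rangle|\le4m2^{-J}\le\lambda m/2$.

The function $g_j$ is constant on each fiber $S$ of $z_j$. For $j\ge1$, its value there has modulus at most 2 and is nonzero with conditional probability at most $2^{1-j}$. So for every $j\ge0$ this value has conditional $L^{r'}$-norm at most $4\cdot2^{-j/r'}$, where $1/r+1/r'=1$. The fibers are not random, and therefore

$$(E'|\xi(S)|^r)^{1/r}\le\alpha^{-1/r}K_r|S|^{1/2},\qquad\sum_S|S|^{1/2}\le\big(m(A2^j)^d\big)^{1/2}.$$

Put $s=d/2-1+1/r\ge1/r$. Hölder's inequality and $1-2^{-1/r}\ge1/(2r)$ give

$$\frac{\lambda m}2\le4\alpha^{-1/r}K_r\sqrt{mA^d}\sum_{j=0}^J2^{js}\le8r\,\alpha^{-1/r}K_r\sqrt{mA^d}\,\Big(\frac{16}\lambda\Big)^s.$$

Solving for $\alpha$ proves the theorem. □

### 5.2. Dual growth functions and proof of Theorem 4.1

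We use two known bounds.

**Sign bound** (Warren, 1968; Goldberg & Jerrum, 1995). *If $n\ge d$ and $D\ge1$, then $n$ polynomials of degree at most $D$ on $\mathbb R^d$ realize at most $(8eDn/d)^d$ sign vectors in $\{-,0,+\}^n$.*

**Packing bound** (Haussler, 1995; see Mustafa, 2016, for this form). *Let $\mathcal F$ be a set of binary functions on a finite probability space, with VC-dimension at most $v$, where $v\ge1$. If any two of them differ with probability greater than $\varepsilon$, then $|\mathcal F|\le2\Pi_{\mathcal F}(\lfloor4v/\varepsilon\rfloor)$. Here $\Pi_{\mathcal F}(t)$ is the largest number of restrictions of $\mathcal F$ to at most $t$ points.*

Nonuniform probabilities in the packing bound reduce to uniform ones by rational approximation and repetition of points.

Treating $t$ networks as one wide network would bound the number of their joint outputs by a polynomial in $t$ of degree $dL$. The next lemma reduces the degree to $d$.

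**Lemma 5.1.** *For $t\ge d$ and $h_1,\dots,h_t\in\mathcal M$, the vector $(h_1(x),\dots,h_t(x))$ takes at most $(tB/d)^d$ values on $X$.*

**Proof.** The active piece of a unit is determined by $p$ comparisons of its net input with breakpoints: its index is the number of successful comparisons. Fix the outcomes of all comparisons before layer $l$. Then layer $l$ performs $n_l$ *tests* of the form $q(x)\ge0$ or $q(x)>0$, where $q$ is a polynomial of degree at most $D_l$. Thus each network is a finite decision tree with fixed polynomials, and its last test gives the output. We index tests by their positions in the $t$ trees.

Add a small constant to each test polynomial, positive for tests with $\ge$ and negative for tests with $>$. This preserves all outcomes on $X$ and makes all the polynomials nonzero on $X$. By Sard's theorem, the constants can be chosen so that $0$ is a regular value of $(q_j)_{j\in J}$ for every set $J$ of tests. Then the common zero set $Z_J$ is a manifold of codimension $|J|$, and it is empty if $|J|>d$.

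By Sard's theorem again, there is a common regular value $o\in\mathbb R^d$ of the finitely many maps

$$Z_J\times\mathbb R^J\to\mathbb R^d,\qquad(z,\beta)\mapsto z-\sum_{j\in J}\beta_j\nabla q_j(z).$$

All real solutions of the system

$$q_j(z)=0\ \ (j\in J),\qquad z-o=\sum_{j\in J}\beta_j\nabla q_j(z) \tag{4}$$

are then nondegenerate. By Bézout's theorem, there are at most $D_L^{2d}$ of them for each $J$.

Fix $x\in X$. Consider the closed set on which every test met by $x$, in any of the trees, either vanishes or has the same sign as at $x$. Let $z$ be a point of this set nearest to $o$, and let $J$ consist of the tests met by $x$ that vanish at $z$. Then $|J|\le d$. Near $z$, the manifold $Z_J$ lies in the closed set, so $z$ solves (4) for some $\beta$. Record the following data:

1. a set $I$ of $d$ trees containing all tests in $J$;
2. the outcomes at $x$ of the tests in $J$, listed layer by layer in a fixed order and padded to $d$ bits;
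3. the signs at $z$ of all tests met by $x$ in the trees from $I$;
4. the point $z$.

The record determines all the outputs at $x$. For trees in $I$, items 2 and 3 give the whole path of $x$. In every other tree, $z$ follows the same path as $x$.

There are at most $\binom td2^d$ choices of items 1 and 2. Given these and the signs in the preceding layers, the $dn_l$ polynomials of layer $l$ in item 3 are known. They have at most $(8eD_ln_l)^d$ sign vectors. Items 1–3 determine $J$, which leaves at most $D_L^{2d}$ choices of $z$. Multiplying and using $\binom td\le(et/d)^d$ completes the proof. □

**Proof of Theorem 4.1(i).** Regard each $x\in X$ as the function $h\mapsto h(x)$ on $\mathcal M$. If these functions shatter $t\ge d$ elements, then $2^{t/d}\le(t/d)B$ by Lemma 5.1. Since $2^{y/2}\ge y$ for $y\ge4$, their VC-dimension is at most $v=2d\log_2B$. By the packing bound, a maximal subset of $X$ with pairwise $\operatorname{dist}_\nu$-distances greater than $\varepsilon$ has at most

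$$2\Big(\frac{8B\log_2B}\varepsilon\Big)^d\le\Big(\frac{12B\log_2B}\varepsilon\Big)^d$$

points. It is an $\varepsilon$-net. The probability bound follows from (2) and Theorem 3.1 with $r=2$. □

**Proof of Theorem 4.1(ii).** Along a line, layer $l$ divides each interval with fixed preceding outcomes into at most $2n_lD_l+1$ intervals. So every $h\in\mathcal M$ changes sign at most $B$ times on a line.

Let $R_j$ be averaging over dyadic subcubes of side $2^{-j}$, with $R_j$ the identity when $2^j\ge n$, and let $R_{-1}=0$. These are nested orthogonal projections, and $R_j$ has rank at most $2^{jd}$. Hence $E\|R_j\xi\|_2^2\le\kappa2^{jd}$.

The operator $R_j$ is a product of $d$ averagings in the coordinate directions. Each is an $l_1$-contraction and changes $h$ on at most $B2^{-j}m$ points. Telescoping gives

$$\|h-R_jh\|_1\le2dB2^{-j}m,\qquad\text{and so}\qquad\|R_jh-R_{j-1}h\|_2^2\le8dB2^{-j}m.$$

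Choose $J$ with $8dB/\lambda\le2^J<16dB/\lambda$. Then

$$m\Delta_{\mathcal M}\le\frac{\lambda m}2+\sum_{j=0}^J(8dB2^{-j}m)^{1/2}\|R_j\xi\|_2 .$$

By Minkowski's inequality, the sum has second moment at most $C\kappa Bm2^{J(d-1)}$. Markov's inequality gives the claim. □

### 5.3. Multilevel chaining and proof of Theorem 4.2

Here constants depend only on $d$ and $r$. The decomposition is modeled on multilevel range searching (Chazelle et al., 1992). Let $\mathcal A_s$ consist of $\emptyset$, $\mathbb R^d$, and the open and closed half-spaces defined by the first $s$ coordinates. We call $H_1\cap\dots\cap H_d$ *triangular* if $H_s\in\mathcal A_s$ for all $s$.

**Lemma 5.2.** *A function $\mathbb R^d\to\{-1,0,1\}$ determined by the signs of $n\ge1$ affine functions is a sum of at most $(2n)^C$ signed indicators of triangular sets.*

**Proof.** We use induction on the dimension, dimension zero being trivial. Write $x=(x',x_d)$. The affine functions involving $x_d$ are multiples of functions $x_d-\ell_i(x')$. Partition $\mathbb R^{d-1}$ by the signs of the remaining functions and of all $\ell_i-\ell_j$. The number of classes is polynomial in $n$.

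Over one class, the $\ell_i$ have a fixed order. So the given function is there a sum of at most $4n+1$ signed indicators of the sets $\mathbb R^d$, $\{x_d\ge\ell_i\}$, and $\{x_d>\ell_i\}$. Apply the induction hypothesis to the indicator of each class and multiply out. □

**Proof of Theorem 4.2.** As $\delta\le1$, all tests of a network are affine. By the sign bound, applied layer by layer, the points of $X$ meet at most $B^{d+1}$ tests in total. So each $h\in\mathcal M$ is a sum of at most $B^C$ signed indicators of triangular sets.

Let $Y\subset X$. The family $\mathcal A_s$ has growth function $O(t^s)$. By the packing bound, its traces on $Y$ have a net of size at most $C2^{si}$ at Hamming distance $2^{-i-1}|Y|$, for each $i\ge0$. For large $i$, the net contains all traces. Link each element of a net to a nearest element of the preceding net and take the two set differences. Telescoping gives, for each $H\in\mathcal A_s$,

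$$1_{H\cap Y}=\sum_{i\ge0}(1_{S_i}-1_{S_i'}).$$

Here $S_i$ and $S_i'$ belong to a family, independent of $H$, of at most $C2^{si}$ subsets of $Y$, each with at most $2^{-i}|Y|$ points.

Apply this with $s=1$ to $X$, then with $s=2$ to every set obtained, and so on. For each multi-index $\mathbf i=(i_1,\dots,i_d)$ we get a family $\mathcal D_{\mathbf i}$ of at most $C2^{\sum_s si_s}$ sets, each of size at most $2^{-|\mathbf i|}m$, where $|\mathbf i|=\sum_s i_s$. On $X$, the indicator of a triangular set is a signed sum with at most $2^d$ terms from each family. With $M_{\mathbf i}=\max_{S\in\mathcal D_{\mathbf i}}|\xi(S)|$ and $T=B^C$, we obtain

$$m\Delta_{\mathcal M}\le T\sum_{\mathbf i}M_{\mathbf i},\qquad M_{\mathbf i}\le2m2^{-|\mathbf i|},\qquad\|M_{\mathbf i}\|_{L^r}\le CK_r\sqrt m\;2^{\sum_s i_s(s/r-1/2)}. \tag{5}$$

If $r>2d$, the last bounds are summable, and Markov's inequality proves the theorem.

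Let $r\le2d$. Put $a=d/r-1/2\ge0$, $\mathbf i'=(i_1,\dots,i_{d-1})$, and $w(\mathbf i)=i_d+(1-1/d)|\mathbf i'|$. Summing the second bound in (5) first over $i_d$ gives

$$\sum_{w(\mathbf i)>J}M_{\mathbf i}\le4m2^{-J}\sum_{\mathbf i'}2^{-|\mathbf i'|/d}\le Cm2^{-J}.$$

This is at most $\lambda m/(2T)$ for some $J\ge1$ with $2^J\le CT/\lambda$.

For the other indices, we use $s/r-1/2\le a-1/r$ for $s<d$, together with $a/d-1/r=-1/(2d)$. If $a>0$, summing first over $i_d$ gives

$$\Big\|\sum_{w(\mathbf i)\le J}M_{\mathbf i}\Big\|_{L^r}\le CK_r\sqrt m\,2^{aJ}\sum_{\mathbf i'}2^{-|\mathbf i'|/(2d)}\le CK_r\sqrt m\,(T/\lambda)^a.$$

If $a=0$, the factor $(T/\lambda)^a$ is replaced by $J+1$. Markov's inequality at the level $\lambda m/(2T)$ completes the proof, because $r(1+a)=d+r/2$. □

### 5.4. Random ridge functions and proof of Theorem 4.3

We bias the labels in thin slabs along the decision boundary of a random network. The bias has vanishing moments, like a ridgelet (Candès, 1999), which keeps its covariance small.

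**The construction.** Let $\varphi_0$ be a Legendre polynomial of odd degree at least $d$ on $[-1,1]$, extended by zero. Its integral over $[0,1]$ is nonzero, and we choose its sign so that $c_0:=\int\varphi_0(t)\operatorname{sgn}(t)\,dt>0$. We have $|\varphi_0|\le1$. Its moments of order less than $d$ vanish, so $|\widehat\varphi_0(y)|\le C\min(1,|y|^d)$.

Put $\varepsilon=2\lambda/c_0$. For small $c$, we have $m^{-1/2}\le\varepsilon\le1/4$. Let $\varphi$ be the 1-periodic extension of $\varphi_0(t/\varepsilon)$ from $[-1/2,1/2]$. Its Fourier coefficients are $\widehat\varphi(j)=\varepsilon\widehat\varphi_0(j\varepsilon)$. Splitting the sum at $|j|=1/\varepsilon$ gives

$$\widehat\varphi(0)=0,\qquad\sum_{j\ne0}|\widehat\varphi(j)|^2|j|^{-d}\le C\varepsilon^{d+1}. \tag{6}$$

Given $N\ge1/(64d)$, choose $a\in[N,2N]^d$ and $b\in[0,1]$ uniformly and independently. Put $\psi(x)=\varphi(a\cdot x+b)$. Let $h(x)=1$ if $a\cdot x+b\in[0,1/2]+\mathbb Z$, and $h(x)=-1$ otherwise. Given $(a,b)$, draw the labels $f(x)$ independently with means $\psi(x)$. Denote the resulting probability by $\mathrm P_0$. It has unbiased labels, as do all probabilities below, so $\mu_{\mathcal M}=1$.

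The variable $Y=\langle f,h\rangle$ satisfies $EY=c_0\varepsilon m=2\lambda m$ and $EY^2\le m+E(\sum_x|\psi(x)|)^2$. By the Cauchy–Schwarz inequality, $Y>EY/2$ with probability at least $(EY)^2/(4EY^2)$. Consequently, if $h\in\mathcal M$ almost surely and

$$E\Big(\sum_{x\in X}|\psi(x)|\Big)^2\le C\varepsilon^2m^2, \tag{7}$$

then

$$\mathrm P_0[\operatorname{err}(f,\mathcal M)<1-\lambda]\ge c. \tag{8}$$

For a bounded 1-periodic function $\theta$ and a finite signed measure $\omega$ on $[0,1]^d$, Parseval's identity in $b$ gives

$$E\Big|\int\theta(a\cdot x+b)\,d\omega\Big|^2=\sum_j|\widehat\theta(j)|^2I_j,\qquad I_j:=E\Big|\int e^{2\pi ija\cdot x}d\omega\Big|^2. \tag{9}$$

**Proof of (i).** We first realize $h$ by a network. For ReLU units, put $F=k^{L-1}$ and $N=F/(64d)$. If $F<8$, then $a\cdot x\in[0,1/4]$ on the cube. So $h$ is linearly separable and belongs to $\mathcal M$.

If $F\ge8$, we use the sawtooth construction (Montúfar et al., 2014; Telgarsky, 2016). On $[0,1]$,

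$$k\rho(t)+2k\sum_{i=1}^{k-1}(-1)^i\rho(t-i/k)=\operatorname{dist}(kt,2\mathbb Z).$$

The $(L-1)$-fold composition of this function is $\operatorname{dist}(Ft,2\mathbb Z)$. With $t=(2a\cdot x+2b+3/2)/F\in[0,1]$, we get $h(x)=\operatorname{sgn}(1/2-\operatorname{dist}(Ft,2\mathbb Z))$.

On bounded sets, a ReLU is a rescaled ramp sigmoid. It is also a uniform limit of linear combinations of $\delta$ translates of $\rho^\delta$, namely of normalized finite differences of order $\delta-1$. Almost surely, the argument of the output signum is nonzero on $X$. So the construction covers ramp sigmoids, and it covers rectified powers after replacing $k$ by $\lfloor k/\delta\rfloor$.

Next we estimate the covariance. Let $\omega$ have masses $u(x)$ at the points of $G_n$. The function $y\mapsto\sum_xu(x)e^{2\pi iy\cdot x}$ has period $n$ in each variable and mean square $\|u\|_2^2$. Covering a cube of side $|j|N$ by period cubes gives, for $j\ne0$,

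$$I_j\le\Big(1+\frac n{|j|N}\Big)^d\|u\|_2^2\le2^d\Big(1+\frac m{|j|^dN^d}\Big)\|u\|_2^2. \tag{10}$$

The Fourier coefficients of $|\varphi|$ have modulus at most $2\varepsilon$, and the sum of their squared moduli is at most $2\varepsilon$. So (9) and (10) with $\theta=|\varphi|$ and $u=1$ give (7), and hence (8). With $\theta=\varphi$, they show by (6) that the positive semidefinite matrix $Q=(E\psi(x)\psi(y))_{x,y\in X}$ has operator norm at most

$$\Gamma:=C(1+m\varepsilon^{d+1}N^{-d}).$$

Let $Q_0$ be $Q$ with its diagonal replaced by zeros. Then $\|Q_0\|\le\Gamma$, and the covariance matrix of $\mathrm P_0$ is $I+Q_0$.

We cancel $Q_0$ by the sine device of Krivine (1979). Let $\Sigma=I-\sin[Q_0/(2\Gamma)]$, where the sine is applied entrywise. The operator norm is submultiplicative for entrywise products, so the power series of the sine gives $\|I-\Sigma\|\le\sinh(1/2)<1$. Hence $\Sigma$ is a covariance matrix with unit diagonal.

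Let $\mathrm P_1$ be the distribution of the signs of a centered Gaussian vector with covariance $\Sigma$. Its off-diagonal correlations are $\frac2\pi\arcsin\Sigma(x,y)=-Q_0(x,y)/(\pi\Gamma)$. Under the mixture

$$\mathrm P=\frac{\mathrm P_0+\pi\Gamma\,\mathrm P_1}{1+\pi\Gamma},$$

the labels are unbiased and uncorrelated. Being binary, they are pairwise independent. By (8), the required event has probability at least $c/(1+\pi\Gamma)$, which proves (i). □

For (ii), we use the following case of Guédon et al. (2008, Theorem 2).

**Sampling bound.** *Let $r\ge2$ and $m\ge2$. Let $\Psi_1,\dots,\Psi_m$ be independent copies of a random element $\Psi$ of $L^r$. Suppose that $\|\Psi\|_{L^r}\le\beta$ and that $E\langle\Psi,v\rangle^2\le\sigma^2$ for all $v$ in the unit ball of $L^{r'}$. Then*

$$E\sup_{\|v\|_{L^{r'}}\le1}\sum_{i=1}^m\langle\Psi_i,v\rangle^2\le2m\sigma^2+C_r\beta^2\ln m .$$

**Proof of (ii).** Take $N=1/(8d)$. Then $h$ is linearly separable. Integration in $x_1$ shows that $\int_{[0,1]^d}|\psi|\le16d\varepsilon$ for all $(a,b)$.

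Let $u$ have unit norm in $L^2([0,1]^d)$. For $d\omega=u\,dx$ and $j\ne0$, Plancherel's theorem gives $I_j\le(|j|N)^{-d}$. By (6) and (9), $E|\int\psi u|^2\le C\varepsilon^{d+1}$. Since also $|\int\psi u|\le C\sqrt\varepsilon$, we get

$$E\Big|\int\psi u\Big|^r\le C\varepsilon^{d+r/2}. \tag{11}$$

Let $X$ consist of $m$ independent uniform points of $[0,1]^d$, and regard each $\psi(x)$ as an element of $L^r$ in the variables $(a,b)$. The sampling bound applies with $\beta=(2\varepsilon)^{1/r}$ and, by (11) and duality, with $\sigma^2=C\varepsilon^{1+2d/r}$. Put $y=m\varepsilon^{1+2d/r}$. Then $\varepsilon^{2/r}\ln m\le y+C$. By duality again,

$$S:=\sup_{\|u\|_2=1}\Big\|\sum_{x\in X}u(x)\psi(x)\Big\|_{L^r}$$

satisfies $E_XS^2\le C(1+y)$. The mean over $X$ of the left-hand side of (7) is at most $2\varepsilon m+(16d\varepsilon m)^2$. By Markov's inequality, we can fix a set $X$ for which both (7) and $S^2\le C(1+y)$ hold.

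Given $(a,b)$, the coordinates of $f-\psi$ are independent, centered, and bounded. Hence

$$1\le K_r(\mathrm P_0)\le S+C\le C\sqrt{1+y}.$$

Mix $\mathrm P_0$, with weight $w=K_r(\mathrm P_0)^{-r}$, and the uniform probability. The latter has $K_r\le\sqrt{r-1}$ by Khintchine's inequality. So the mixture has $K_r^r\le1+(r-1)^{r/2}\le r^{r/2}$. By (8), the required event has probability at least

$$cw\ge c'\min\{1,m^{-r/2}\lambda^{-d-r/2}\}.$$

This proves (ii) for $r\le2d$.

For $r>2d$, let $h$ be a constant function with a fair random sign, and let $\psi=2\lambda h$. Then $EY=2\lambda m$ and $EY^2\le5\lambda^2m^2$, so (8) holds. Now $S=2\lambda\sqrt m$, and the same mixture gives probability at least $c(\lambda\sqrt m)^{-r}$. □

## 6. Discussion

Approximation errors of deep perceptron networks concentrate under a covariance bound alone, at the optimal rate $m^{-1/(d+1)}$. For piecewise linear networks, a bound on one moment of order greater than $2d$ restores the rate $m^{-1/2}$. In both cases, the architecture affects only the constant.

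These results concern dependent labels. For product probabilities, the known exponential bounds remain stronger, and Theorem 4.3 shows that they cannot extend to our setting.

Several questions remain open. We do not know whether the logarithmic factors in Theorem 4.1(i) and in the case $r=2d$ are needed. For $r>2$, optimality is proved under a bound on $K_r$, and exact $r$-wise independence might give better exponents. The optimal exponent for $r>2$ and activations of degree at least two is also undetermined.
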